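\documentclass[11pt]{amsart}

\usepackage{amsmath, amsthm, amssymb, enumerate}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\cF{{\mathcal F}}
\def\cL{{\mathcal L}}
\def\cO{{\mathcal O}}
\def\cC{{\mathcal C}}
\def\cU{{\mathcal U}}
\def\cB{{\mathcal B}}
\def\cQ{{\mathcal Q}}
\def\cR{{\mathcal R}}
\def\cG{{\mathcal G}}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\title[Jumps in Reflected Follower Problems]{Marginal Rewards with Nowhere Vanishing Curl Force Jumps in a Class of Reflected Follower Problems}
\author{Claude}
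\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
We study a discounted singular control problem for a diffusion that is reflected, at a cost, on the faces of the orthant $\R^d_+$, $d\geq2$. Each coordinate can be pushed down in exchange for a state-dependent marginal reward, and there are no fixed costs. The covariance is constant and nondegenerate, and the drift is Lipschitz and bounded above. The rewards are positive, of class $C^2$, and level off at infinity. On the faces they lie strictly below the reflection costs, and their cross-derivatives are not too negative. We prove that optimal controls exist and that, if the curl of the reward field vanishes nowhere, none of them is a continuous reflection. From every initial state, every optimal control makes jumps of a definite size with positive long-run frequency, and smooth fit fails on a set of positive harmonic measure. An arbitrarily small coupling of one-dimensional barrier problems can produce this behavior. For $d\geq3$ it is generic within our class.
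\end{abstract}

\maketitle

{\textbf{MSC2020 subject classification}}: 93E20, 60J60, 35R35, 49N25, 91B76.

\section{Introduction}

A company that pays dividends and is recapitalized when its reserves run out, and a harvester who must restock a population on the verge of extinction, both control a diffusion that is reflected at a cost. Such \emph{reflected follower} problems go back to \cite{KS85} and \cite{SLG}; see \cite{LZ} for the dividend model. Ferrari \cite{Ferrari} solved the problem for a general one-dimensional diffusion whose marginal reward depends on the state, under sign conditions on the data. When acting is worthwhile and reflection is strictly costly, his solution has the form that one expects in the absence of fixed costs. After a possible initial jump the control is continuous and reflects the state at a barrier, and the value function is $C^2$ across that barrier.

This paper asks whether that form survives when there are several stocks whose prices affect one another. The state follows
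$$dX_t=\mu(X_t)dt+\sigma dB_t+dL_t-dD_t,\qquad X_{0-}=x\in\R^d_+,$$
where $L^j$ reflects $X^j$ at zero, and the controller chooses nondecreasing processes $D^1,\dots,D^d$ so as to attain
\begin{equation}
\label{intro}
V(x)=\sup_D\E\bigg[\sum_{j=1}^d\int_0^\infty e^{-rt}\Big(\eta_j(X_t)\circ dD^j_t-\kappa_j\,dL^j_t\Big)\bigg].
\end{equation}
One may think of $d$ lines of business, or of $d$ species for which the net price $\eta_j$ depends on all the population sizes. A jump earns only what a very fast continuous action could earn, so lump sums are given no advantage.

One feature of \eqref{intro} is invisible when $d=1$: the field $\eta$ need not be a gradient. We show that this changes the nature of the solution. Under Assumptions \ref{ass:drift}, \ref{ass:reward} and \ref{ass:face}, optimal controls exist. If in addition $\curl\eta=(\partial_i\eta_j-\partial_j\eta_i)_{i<j}$ has no zero in a certain compact cube $\cQ$, then (Theorem \ref{thm:main}):
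\begin{itemize}
\item[\textbf{(I)}] from every initial state, every optimal control almost surely makes jumps of size at least $c\min_{\cQ}|\curl\eta|$, with positive long-run frequency;
\item[\textbf{(II)}] $V$ fails to be twice differentiable on a part of the free boundary of positive harmonic measure.
\end{itemize}
Hence no solution of a classical Skorokhod problem, in any domain and with any directions of reflection, is optimal, and the problem cannot be solved by verifying a $C^2$ candidate. Our assumptions concern regularity, growth, and the behavior on the faces. They allow a fully coupled drift and correlated noise, and they say nothing about the free boundary. In particular, (I) and (II) hold for arbitrarily small smooth couplings of $d$ copies of the mean-reverting dividend problem of \cite{Ferrari} (Proposition \ref{prop:OU}). If $d\geq3$, they hold for an open and dense set of the rewards in our class (Proposition \ref{prop:generic}).

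The mechanism is as follows. Put $u_j=\partial_jV-\eta_j\geq0$. Where control $j$ reflects, smooth fit should give $\nabla u_j=0$. But $\curl u=-\curl\eta$, so the reflecting boundaries of the $d$ controls cannot meet, whereas the costly reflection on the faces forces them to. This is not yet a proof. The free boundary may be very irregular, and a single bad corner proves nothing, because the state may never visit it. We therefore proceed in three stages. By postponing the control, we bound the defect of smooth fit at a point by the size of the optimal jump there. By a martingale argument, valid in an arbitrary open set, we show that a defect at one point with an interior ball spreads to a set of positive harmonic measure. Finally, the Poincar\'e--Miranda theorem provides such a point.

The known general characterizations of multidimensional singular controls concern convex problems, and they go in the opposite direction. Soner and Shreve \cite{SS} proved smooth fit and optimality of reflection for a planar Brownian motion. Kruk \cite{Kruk} and Dianetti and Ferrari \cite{DF} describe the optimal control through a modified Skorokhod problem, which allows jumps only along flat pieces of the boundary. The introduction of \cite{DF} surveys the question, and \cite{CQ} is a recent study of regularity in the concave case. In multi-species harvesting with density-dependent prices \cite{ALO,HTPY}, Skorokhod reflection is proposed in \cite{HTPY}, following \cite{LO}, as the way to construct an optimal policy.

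Jumps and failure of smooth fit are known in particular nonconvex examples. Two that are close to our problem are the finite-fuel problem of De Angelis, Ferrari and Moriarty \cite{DFM}, and Jonsson's example \cite{Jonsson} for the one-dimensional problem of \cite{Ferrari}. In both, the repelling boundary is used at most once. We know of no earlier result showing that jumps must recur forever in a whole class of problems, or that this is generic. That the order of non-commuting actions matters is familiar in deterministic control, through Goh's condition \cite{Goh} and the graph completions of \cite{BR}. Our theorem may be read as a global stochastic counterpart of Goh's condition.

Section \ref{sec:problem} sets up the problem. Section \ref{sec:main} states and proves the main theorem. Section \ref{sec:case} treats the mean-reverting case and genericity. Existence of optimal controls and dynamic programming are proved in the Appendix.

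\section{Problem formulation}
\label{sec:problem}

\subsection{The Probabilistic Setting}

Let $d\geq2$, $\R^d_+=[0,\infty)^d$ and $\cO=(0,\infty)^d$. Inequalities and maxima between vectors are taken coordinatewise, $e_1,\dots,e_d$ is the canonical basis, $\one=\sum_je_j$, and $|\cdot|_1$ is the $\ell^1$ norm. We fix $r>0$, $\kappa\in\cO$, a constant $K\geq1$, and an invertible matrix $\sigma$. We write
$$a=\sigma\sigma^{\top},\qquad \Delta_a=\tr(a\nabla^2),\qquad \cL=\tfrac12\Delta_a+\mu\cdot\nabla .$$
A quantity is \emph{structural} if it depends only on $d,r,\sigma,\kappa$ and $K$. Unless otherwise stated, $c$ and $C$ are positive structural constants that may change from line to line.

\begin{assumption}
\label{ass:drift}
The drift $\mu:\R^d_+\to\R^d$ is $K$-Lipschitz, $|\mu(0)|\leq K$, and $\mu_j\leq K$ for all $j$.
\end{assumption}

We use the weak formulation. A \emph{control} for $x\in\R^d_+$ consists of a filtered probability space satisfying the usual conditions, a $d$-dimensional Brownian motion $B$, and adapted c\`adl\`ag processes $(X,D,L)$ such that
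\begin{equation}
\label{state}
X_t=x+\int_0^t\mu(X_s)ds+\sigma B_t+L_t-D_t\in\R^d_+,\qquad \int_0^\infty X^j_t\,dL^j_t=0\quad\text{for all }j.
\end{equation}
Here $D$ is nondecreasing with $D_{0-}=0$, and $L$ is nondecreasing and continuous with $L_0=0$. The control, denoted simply by $D$, is \emph{admissible} if $\E\int_{[0,\infty)}e^{-rt}d|D_t+L_t|_1<\infty$. We write $(X^0,L^0)$ for the solution with $D\equiv0$.

By the \emph{reflection} of a path we mean its coordinatewise Skorokhod reflection at zero. In each coordinate this map is $2$-Lipschitz for the supremum norm. Subtracting a nondecreasing function from the path lowers its reflection and raises its regulator. In particular, under any control,
\begin{equation}
\label{upper}
X\leq\text{the reflection of }t\mapsto x+Kt\one+\sigma B_t,\qquad D_t\leq x+Kt\one+\sigma B_t+L_t .
\end{equation}

\subsection{The Singular Control Problem}

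A \emph{descending path} is a continuous path $\gamma$ in $\R^d_+$ with nonincreasing coordinates. For $f:\R^d_+\to\R^d$ we put $\int_\gamma f=\sum_j\int f_j(\gamma)|d\gamma_j|$. A jump from $y$ to $y'\leq y$ earns
$$\Gamma(y,y')=\max\Big\{\int_\gamma\eta:\ \gamma\text{ descends from $y$ to $y'$}\Big\}.$$
When parametrized proportionally to length, these paths form a compact set on which the integral is continuous. We fix a Borel selection of maximizers, and call $\gamma^s$ the selected path from $X_{s-}$ to $X_s$. We then set
$$\int_0^te^{-rs}f(X_s)\circ dD_s=\int_0^te^{-rs}f(X_s)\cdot dD^c_s+\sum_{0\leq s\leq t}e^{-rs}\int_{\gamma^s}f,$$
where $D^c$ is the continuous part of $D$. For $d=1$ this is the integral of \cite{Zhu} used in \cite{Ferrari}; see \cite{DH} for the multidimensional convention. The accumulated gain and the value function are
$$G_t=\int_0^te^{-rs}\eta(X_s)\circ dD_s-\int_0^te^{-rs}\kappa\cdot dL_s,\qquad V(x)=\sup_{D\text{ admissible}}\E[G_\infty].$$

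\begin{assumption}
\label{ass:reward}
The field $\eta$ belongs to $C^2(\R^d_+;\R^d)$, and for all $j$:
\begin{itemize}
\item[(i)] $K^{-1}\leq\eta_j\leq K$, \ $|\nabla\eta_j(x)|\leq K(1+x_j)^{-3}$, \ and \ $|\nabla^2\eta_j|\leq K$;
\item[(ii)] $\eta_j(x)\leq\kappa_j-K^{-1}$ whenever $x_j=0$.
\end{itemize}
\end{assumption}

\begin{assumption}
\label{ass:face}
For $i\neq j$ one has $\partial_i\eta_j(x)\geq-\beta(1+x_j)^{-2}$ whenever $x_i=0$. Here $\beta>0$ is the structural constant fixed in the proof of Lemma \ref{lem:face}.
\end{assumption}

The three assumptions hold throughout. Assumption \ref{ass:reward}-(i) says that the price of a stock settles down when that stock is abundant, and (ii) is the condition $\kappa>\eta(0)$ of \cite{Ferrari}. Assumption \ref{ass:face} concerns the faces only, and it holds whenever $\partial_i\eta_j\geq0$ on $\{x_i=0\}$. It removes the incentive to empty one stock merely in order to raise the price of another.

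\begin{remark}
The supremum of $\E[G_\infty]$ over continuous controls is also $V(x)$ (Lemma \ref{lem:cont}). So the jumps that we find are not an artefact of the definition of $\Gamma$. Under any convention that pays at most $\Gamma$ for a jump, such as integration along the segment, the value is the same, and an optimal control is also optimal in our sense.
\end{remark}

\section{The Structure of Optimal Controls}
\label{sec:main}

The Hamilton--Jacobi--Bellman equation of the problem is
$$\max\big\{(\cL-r)v,\ \eta_1-\partial_1v,\ \dots,\ \eta_d-\partial_dv\big\}=0\quad\text{in }\cO.$$
Suppose that $V$ were a $C^2$ solution, and that all $d$ gradient constraints were active at some boundary point of the waiting region. At that point we would have $\nabla V=\eta$, $\nabla^2V=\nabla\eta$ and $\cL V=rV$. The point would therefore be a zero of
\begin{equation}
\label{Theta}
\Theta(x)=|\curl\eta(x)|+\Big|rV(x)-\tfrac12\tr\big(a\nabla\eta(x)\big)-\mu(x)\cdot\eta(x)\Big| .
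\end{equation}
For $d=1$, the vanishing of $\Theta$ at the optimal barrier is an identity proved in \cite[Section 3]{Ferrari}. Our main result describes what happens when $\Theta$ has no zero.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:drift}, \ref{ass:reward} and \ref{ass:face} hold. Then an optimal control exists for each $x\in\R^d_+$, and $V$ is Lipschitz on $\R^d_+$ and $C^1$ in $\cO$. Moreover, there are a structural compact cube $\cQ\subset\cO$ and a structural constant $c_*>0$ with the following property. Suppose that
$$\omega:=\min_{\cQ}\Theta>0,$$
as is the case if $\curl\eta$ has no zero in $\cQ$. Then:
\begin{itemize}
\item[(i)] there is $p_*>0$ such that, for every $x\in\R^d_+$ and every optimal control for $x$,
$$\liminf_{T\to\infty}\frac1T\,\#\big\{t\in(0,T]:\ |D_t-D_{t-}|\geq c_*\omega\big\}\geq p_*\qquad\text{a.s.};$$
\item[(ii)] let $\cU$ be the component of $\{x\in\cO:\partial_jV(x)>\eta_j(x)\text{ for all }j\}$ that is adjacent to the origin. There is a subset of $\cO\cap\partial\cU$ of positive harmonic measure at whose points $\nabla V$ is not differentiable. In particular, $V\notin C^2(\cO)$.
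\end{itemize}
\end{theorem}

Harmonic measure means the exit distribution of $y+\sigma B$ from $\cU$. Its null sets do not depend on $y\in\cU$. The rest of this section proves the theorem.

\subsection{A Priori Estimates}

Put $q_j(x)=(1+x_j)^{-2}$. By Assumption \ref{ass:reward}-(i), $\eta_j(x)$ tends to a constant $\eta_j^\infty$ as $x_j\to\infty$, and $|\eta_j-\eta_j^\infty|\leq Kq_j$. Hence
\begin{equation}
\label{Gammabound}
|\Gamma(y,y')-\eta^\infty\cdot(y-y')|\leq C .
\end{equation}
Take a smooth $\zeta:\R_+\to[0,1]$ with $\zeta(0)=1$ and $\zeta=0$ on $[1,\infty)$. Define $\Phi$ by $\Phi(0)=0$ and
$$\partial_j\Phi(x)=\zeta(x_j)\Big(\kappa_j-\frac1{2K}+Kx_j\Big)+(1-\zeta(x_j))\big(\eta_j^\infty+(K+1)q_j(x)\big).$$
Then $\nabla\Phi\geq\eta+cq$, $|\Phi(x)-\eta^\infty\cdot x|\leq C$, and $(\cL-r)\Phi(x)\leq C_0-c|x|$ for a structural $C_0$. It\^o's formula gives
\begin{equation}
\label{ito}
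G_t+e^{-rt}\Phi(X_t)=\Phi(x)+\int_0^te^{-rs}\big(C_0\,ds+\nabla\Phi(X_s)\cdot\sigma dB_s\big)-A_t,
\end{equation}
where $A$ is the nondecreasing process
\begin{align}
\label{A}
A_t&=\int_0^te^{-rs}\Big[\big(C_0-(\cL-r)\Phi(X_s)\big)ds+(\nabla\Phi-\eta)(X_s)\circ dD_s+\tfrac1{2K}d|L_s|_1\Big]\\
&\geq c\int_0^te^{-rs}\Big[|X_s|ds+q(X_s)\circ dD_s+d|L_s|_1\Big].\nonumber
\end{align}
By \eqref{upper}, a control is admissible exactly when $\E[A_\infty]<\infty$, and then $\E[G_\infty]=\Phi(x)+C_0/r-\E[A_\infty]$. The problem is thus to minimize $\E[A_\infty]$, and Lemma \ref{lem:exist} shows that the minimum is attained. We write $\|\cdot\|_2$ for the norm of $L^2(\P)$.

\begin{lemma}
\label{lem:apriori}
One has $|V-\Phi|\leq C$. Every optimal control for $x$ satisfies
$$\|A_\infty\|_2+\|G_\infty-V(x)\|_2\leq C,\qquad \E\int_{[0,\infty)}e^{-rt}d|D_t+L_t|_1\leq C(1+|x|).$$
\end{lemma}

\begin{proof}
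By \eqref{Gammabound} the jumps of $A$ are at most $C$. The control that jumps to the origin and never acts again therefore has $\E[A_\infty]\leq C$, whatever the initial state. This gives $|V-\Phi|\leq C$.

An optimal control cannot be improved by switching to that control at time $t$ on an event of $\cF_t$. Hence $\E[A_\infty-A_t\,|\,\cF_t]\leq C$. Taking the optional projection in $A_\infty^2\leq2\int_{[0,\infty)}(A_\infty-A_{t-})dA_t$ gives $\|A_\infty\|_2\leq C$. The other two bounds follow from \eqref{ito} and \eqref{upper}.
\end{proof}

We compare neighboring initial states by coupling, in the tradition of \cite{KS85}, and we remove the resulting error in the drift by Girsanov's theorem. Suppose that $(X',D',L')$ satisfies \eqref{state} with an additional progressively measurable drift, bounded by $Ch$ and vanishing after time $T$, where $h,T\leq1$. Then $(X',D',L')$ is a control under an equivalent measure $Z\,d\P$, and
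\begin{equation}
\label{girsanov}
\|Z-1\|_2\leq Ch\sqrt T .
\end{equation}

\begin{lemma}
\label{lem:lip}
The function $V$ is Lipschitz, and $\eta_i\leq\partial_iV\leq C$ a.e.\ for all $i$.
\end{lemma}

\begin{proof}
Let $0<h\leq x_i\wedge1$. An initial jump gives $V(x)\geq V(x-he_i)+\Gamma(x,x-he_i)$.

For the opposite bound take an optimal control for $x$. Put $\ell_t=\sup_{s\leq t}(h-hs-X^i_s)^+$ and $\ell_{0-}=0$. Let $\varsigma\leq1$ be the first time at which $h-ht-\ell_t$ reaches zero; it cannot jump below zero because $X^i\geq0$. Set
$$\Lambda_t=h-h(t\wedge\varsigma)-\ell_{t\wedge\varsigma},\qquad X'=X-\Lambda e_i .$$
Then $X'\geq0$, and up to time $\varsigma$ the process $\ell$ increases only when $X'^{\,i}=0$. Add the continuous part of $\ell_{\cdot\wedge\varsigma}$ to $L^i$, and subtract its jumps from those of $D^i$. The resulting triple $(X',D',L')$ starts from $x-he_i$. It satisfies \eqref{state} with the additional drift $\mu(X_t)-\mu(X'_t)+h1_{\{t<\varsigma\}}e_i$.

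A jump of $X$ along $\gamma$ at time $t$ is matched by a jump of $X'$ along $\gamma-(\Lambda_{t-}\wedge\gamma_i)e_i$. At corresponding points the values of $\eta_j$ differ by at most $Chq_j$. The extra injections and the omitted payments total at most $h$. By \eqref{A}, $G'_\infty\geq G_\infty-Ch(1+A_\infty)$. Lemma \ref{lem:apriori} and \eqref{girsanov} now give $V(x-he_i)\geq\E[ZG'_\infty]\geq V(x)-Ch$.
\end{proof}

Put $N_t=G_t+e^{-rt}V(X_t)$. By dynamic programming (Lemma \ref{lem:dpp}), for every bounded stopping time $\tau$ and every admissible control,
\begin{equation}
\label{dpp}
\E[N_\tau]\leq V(x),\quad\text{with equality if the control is optimal.}
\end{equation}
For an optimal control, \eqref{ito} and Lemma \ref{lem:apriori} also give $\|N_t-V(x)\|_2\leq C$.

\begin{lemma}
\label{lem:face}
There is a structural $\theta\in(0,1)$ such that $\partial_iV\geq\eta_i+\frac1{2K}$ a.e.\ on $\{x_i<\theta\}$, for all $i$.
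\end{lemma}

\begin{proof}
Let $x_i\leq\theta$ and $0<h\leq\theta$, and take an optimal control for $x$. Starting from $x+he_i$, use the same $D$ on $[0,\theta]$ and let the extra stock replace the first $h$ units of $L^i$:
$$X'=X+(h-L^i)^+e_i,\qquad L'^{\,i}=(L^i-h)^+ .$$
The additional drift is at most $Kh$. As long as $L^i_t<h$ and $t\leq\theta$, we have
$$X'^{\,i}_t+D^i_t\leq S:=(2+K)\theta+\sup_{s\leq\theta}|\sigma B_s| .$$
For $j\neq i$, Assumptions \ref{ass:reward} and \ref{ass:face} give
$$\partial_i\eta_j(y)\geq-\beta q_j(y)-K\min\{y_i,(1+y_j)^{-3}\}\geq-\big(\beta+Ky_i^{1/3}\big)q_j(y).$$
Since $|\partial_i\eta_i|\leq K$ and $V$ is increasing, it follows that
$$N'_\theta-N_\theta\geq h\Big[\kappa_ie^{-r\theta}1_{\{L^i_\theta\geq h\}}-KS-C(\beta+S^{1/3})A_\infty\Big].$$
The event $\{L^i_\theta\geq h\}$ contains $\{\min_{t\leq\theta}(\sigma B_t)^i\leq-(2+K)\theta\}$, whose probability tends to one as $\theta\downarrow0$. By \eqref{dpp} and \eqref{girsanov}, we have $V(x+he_i)\geq\E[ZN'_\theta]$ and $\E[ZN_\theta]\geq V(x)-Ch\sqrt\theta$. Therefore
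$$\frac{V(x+he_i)-V(x)}h\geq\kappa_i-C_1\beta-o(1)\qquad\text{as }\theta\downarrow0.$$
Both $C_1$ and the term $o(1)$ are structural, and neither involves $\beta$. We fix $\beta=1/(4KC_1)$. Since $\eta_i(x)\leq\kappa_i-K^{-1}+K\theta$, the claim holds for small $\theta$.
\end{proof}

If $f$ is continuous and $f\leq\nabla V$ a.e., a shift into $\cO$ and a mollification show that
\begin{equation}
\label{path}
V(y)\geq V(y')+\int_\gamma f\qquad\text{whenever $\gamma$ descends from $y$ to $y'$.}
\end{equation}
The next lemma says that an optimal control never acts where its constraint is slack. We know nothing about the smoothness of $V$ on the faces, so we avoid It\^o's formula.

\begin{lemma}
\label{lem:slack}
Let $\chi:\R^d_+\to[0,K^{-1}]^d$ be continuous with compact support, and suppose that $\eta+\chi\leq\nabla V$ a.e. Then $\int_0^\infty e^{-rt}\chi(X_t)\circ dD_t=0$ a.s.\ for every optimal control.
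\end{lemma}

\begin{proof}
The field $f=\eta+\chi$ has a bounded modulus of continuity $\varpi$, and $f_j\leq\kappa_j$ on $\{x_j=0\}$. Fix $0\leq s<t\leq s+1$. For $v\in[s,t]$ put
$$Y_v=\int_s^v\mu(X_w)dw+\sigma(B_v-B_s),\qquad \widetilde D_v=D_v-D_s,\qquad \widetilde L_v=L_v-L_s .$$
Let $Y^*$ be the oscillation of $Y$ on $[s,t]$. Let $\overline X$ be the reflection of $X_s+Y$, with regulator $\overline L$. Then
$$0\leq\overline X-X=\widetilde D-(\widetilde L-\overline L)\leq\widetilde D .$$

We replay the control at time $t$. The path $\gamma(v)=(\overline X_t-\widetilde D_v)\vee X_t$, with the jumps of $D$ filled in by the selected paths, descends from $\overline X_t$ to $X_t$. Both $\gamma_j(v)$ and $X^j_v$ lie within $2Y^*$ of $(X^j_s-\widetilde D^j_v)^+$, and hence within $4Y^*$ of each other. The path $\gamma$ leaves unused a final part of $dD^j$, of mass $\widetilde L^j_t-\overline L{}^j_t$. If this mass is positive, then $X^j$ has visited zero during $[s,t]$, so $X^j_t\leq Y^*$. On the unused part we then have $X^j_v\leq5Y^*$ and $f_j(X_v)\leq\kappa_j+\varpi(5Y^*)$. So \eqref{path} yields
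$$V(\overline X_t)-\kappa\cdot\overline L_t\geq V(X_t)-\kappa\cdot\widetilde L_t+\int_{(s,t]}f(X_v)\circ dD_v-2\varpi(CY^*)|\widetilde D_t|_1 .$$

By Gronwall's lemma, $(\overline X,\overline L)$ is within $C(t-s)|\widetilde D_t|$ of the uncontrolled pair started from $X_s$ at time $s$. Apply \eqref{dpp} to that pair, conditionally on $\cF_s$. With $N^\chi_t=N_t+\int_0^te^{-rv}\chi(X_v)\circ dD_v$, we obtain
$$\E[N^\chi_t-N^\chi_s]\leq C\,\E\big[\big(t-s+\varpi(CY^*)\big)|\widetilde D_t+\widetilde L_t|_1\big].$$
Sum over a partition of $[0,T]$ and let its mesh tend to zero. Dominated convergence gives $\E[N^\chi_T]\leq\E[N^\chi_0]$, and $N^\chi_0\leq V(x)$ by \eqref{path}. Since $\E[N_T]=V(x)$, the claim follows.
\end{proof}

By Lemmas \ref{lem:face} and \ref{lem:slack}, an optimal $D^j$ never acts in $\{x_j<\theta\}$, either continuously or in the course of a jump.

\subsection{Smooth Fit and the Size of Jumps}

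Let $\cB_s(z)=\{x:|\sigma^{-1}(x-z)|<s\}$, and let $\avg$ denote an average. In the coordinates $\sigma^{-1}x$ these sets are Euclidean balls and $\Delta_a$ is the Laplacian. Define
$$u=\nabla V-\eta,\qquad m=\min_ju_j,\qquad k(z)=\limsup_{s\downarrow0}\frac1s\avg_{\cB_s(z)}m .$$
If $m(z)=0$ and $\nabla V$ is differentiable at $z$, then some $u_j$ attains its minimum at $z$, and so $k(z)=0$. Thus $k$ measures the defect of smooth fit.

\begin{proposition}
\label{prop:fit}
One has $V\in W^{2,p}_{loc}(\cO)$ for all $p<\infty$, and hence $V\in C^1(\cO)$. On the open set $\cC=\{x\in\cO:m(x)>0\}$ one has $\cL V=rV$, and no optimal control acts there.

Moreover, let $Q\subset\cO$ be compact. There are constants $C_Q,s_Q>0$, depending only on $Q$ and on structural quantities, such that for all $z\in Q$ with $m(z)=0$:
\begin{itemize}
\item[(i)] $\avg_{\cB_s(z)}m\leq C_Qs$ for $s\leq s_Q$;
\item[(ii)] $k(z)\leq C_Q\,\E|D_0|$ for every optimal control for $z$.
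\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1.} We estimate the cost of postponing an optimal control for $x\in Q$. Let $4\varepsilon=\theta\wedge\min\{y_j:y\in Q,\ j\leq d\}$ and $\tau=t\wedge\inf\{v:|\sigma B_v|\geq\varepsilon\}$. Put $Y_v=\int_0^v\mu(X_w)dw+\sigma B_v$.

By \eqref{upper}, $X$ is bounded on $[0,\tau]$. For small $t$ the oscillation of $Y$ on $[0,\tau]$ is therefore at most $3\varepsilon$. Since $D^j$ does not act below $\theta$, we get $X^j\geq\varepsilon$ on $[0,\tau]$. Hence $L_\tau=0$ and $|D_\tau|\leq C_Q$. In the same way $L^0_\tau=0$.

The path $v\mapsto x+Y_\tau-D_v=X_v+Y_\tau-Y_v$, with its jumps filled in, descends from $x+Y_\tau$ to $X_\tau$. By \eqref{path},
$$V(x+Y_\tau)\geq V(X_\tau)+\int_0^\tau\eta(X_v+Y_\tau-Y_v)\circ dD_v .$$
The integrand equals
$$\eta(X_v)+\nabla\eta(X_v)\sigma(B_\tau-B_v)+O\big(t+|B_\tau-B_v|^2\big).$$
By optional projection, the linear term contributes zero to the expectation, and the remainder contributes at most $C_Qt\,\E|D_\tau|$. Gronwall's lemma gives $|x+Y_\tau-X^0_\tau|\leq Ct|D_\tau|$. Since $|V(X^0_\tau)-V(X_\tau)|\leq C|D_\tau|$, discounting causes an error of the same order. Using \eqref{dpp} for both controls, we conclude that
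\begin{equation}
\label{delay}
0\leq\frac1t\Big(V(x)-\E\big[e^{-r\tau}V(X^0_\tau)\big]\Big)\leq C_Q\,\E|D_\tau| .
\end{equation}

\emph{Step 2.} Let $\widetilde V$ be $V$ times a function in $C^\infty_c(\cO)$ that equals one near $Q$, and put $\Pi_tf(x)=\E[f(x+\sigma B_t)]$. Uniformly on $Q$, we have $\P(\tau<t)=o(t)$ and $\E|X^0_\tau-x-t\mu(x)-\sigma B_t|=o(t)$. The middle term of \eqref{delay} is therefore
\begin{equation}
\label{quotient}
rV(x)+\frac1t\Big(\widetilde V(x)-\Pi_t\widetilde V\big(x+t\mu(x)\big)\Big)+o(1).
\end{equation}
Because $V$ is Lipschitz, \eqref{quotient} converges to $g:=(r-\cL)V$ in the sense of distributions in the interior of $Q$. As $Q$ is arbitrary, $g$ is a function with $0\leq g\leq C_Q$ on $Q$. So $\Delta_aV$ is locally bounded, and $V\in W^{2,p}_{loc}(\cO)$ by the Calder\'on--Zygmund estimates.

Now fix $z\in Q$. We have $\Pi_t\widetilde V(z)-\widetilde V(z)=\frac12\int_0^t\Pi_v\Delta_a\widetilde V(z)dv$. Also $\frac12\Delta_aV=rV-\mu\cdot\nabla V-g$, and $rV-\mu\cdot\nabla V$ is continuous. At $x=z$, the expression \eqref{quotient} thus equals $t^{-1}\int_0^t\Pi_v(g1_{\cB})(z)dv+o(1)$, where $\cB$ is any small fixed ball around $z$. For $v\in[t/2,t]$ the Gaussian kernel is at least $ct^{-d/2}$ on $\cB_{\sqrt t}(z)$. Letting $t\downarrow0$ in \eqref{delay}, we find
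\begin{equation}
\label{gsmall}
\limsup_{s\downarrow0}\avg_{\cB_s(z)}g\leq C_Q\,\E|D_0|
\end{equation}
for every optimal control for $z$. Since $u$ is continuous, Lemma \ref{lem:slack} shows that no optimal control acts in $\cC$. By \eqref{gsmall}, $g=0$ a.e.\ in $\cC$.

\emph{Step 3.} We work in the coordinates $\sigma^{-1}x$, where $\partial_j$ is the derivative along a constant vector $e$. For a smooth function $v$ and any constant $b$, the divergence theorem gives
$$\frac d{ds}\avg_{\partial\cB_s(z)}\partial_ev=\avg_{\partial\cB_s(z)}\big[(\Delta v-b)\,e\cdot n\big],$$
where $n$ is the outer normal. Integrate in $s$ and apply the result to mollifications of $V$. If $u_j(z)=0$, we obtain
\begin{align*}
\avg_{\partial\cB_s(z)}u_j&\leq C\int_{\cB_s(z)}\frac{|\Delta V(x)-b|}{|x-z|^{d-1}}dx+Cs^2\\
&\leq Cs\sup_{s'\leq s}\avg_{\cB_{s'}(z)}|\Delta V-b|+Cs^2,
\end{align*}
where the second line follows by summing over dyadic annuli. Choose $b=2(rV-\mu\cdot\nabla V)(z)$. Then $|\Delta V-b|$ is bounded near $Q$, and it equals $2g+o(1)$ near $z$. Since $m\leq u_j$, the first fact gives (i). The second fact and \eqref{gsmall} give (ii).
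\end{proof}

By Lemma \ref{lem:face}, $(0,\theta)^d\subset\cC$. The set $\cU$ of Theorem \ref{thm:main} is the component of $\cC$ that contains this cube. For $y\in\cU$ let $\rho(y)=\sup\{s:\cB_s(y)\subset\cU\}$. Since $\mu$ is Lipschitz, $V\in W^{3,p}_{loc}(\cC)$, and differentiating the equation gives
\begin{equation}
\label{equ}
|\cL u_j|=|r\partial_jV-\partial_j\mu\cdot\nabla V-\cL\eta_j|\leq C(1+|x|)\qquad\text{a.e.\ in }\cC .
\end{equation}

We shall use two standard estimates. Suppose that $v\geq0$ belongs to $W^{2,p}_{loc}(\cB_s(y))$ for all $p<\infty$, and that $|\cL v|\leq F$ and $s|\mu|\leq b$ in $\cB_s(y)$. Put $\underline v=\inf_{\cB_{s/2}(y)}v$. Then, with constants that depend only on $d$, $\sigma$ and $b$,
\begin{align}
\label{harnack}
&v(y)/s+|\nabla v(y)|\leq C(\underline v/s+Fs),\\
\label{hopf}
&v(x)\geq(c\underline v-CFs^2)\big(1-s^{-2}|\sigma^{-1}(x-y)|^2\big),\qquad x\in\cB_s(y).
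\end{align}
After scaling to $s=1$, the first is Harnack's inequality combined with the interior gradient estimate, and the second follows from Hopf's barrier; see \cite[Chapters 3, 8 and 9]{GT}.

\subsection{From One Point to a Set of Positive Harmonic Measure}

Bounding a gradient by its almost everywhere boundary values is a familiar idea in free boundary problems \cite{AC}. Here nothing is known about $\partial\cU$, and we argue along Brownian paths.

\begin{proposition}
\label{prop:spread}
Let $\cB_s(y)\subset\cU$ and $z\in\cO\cap\partial\cU\cap\partial\cB_s(y)$. Suppose that, for some $\alpha>0$,
$$m(x)\geq\psi(x):=\alpha s\big(1-s^{-2}|\sigma^{-1}(x-y)|^2\big),\qquad x\in\cB_s(y).$$
Then, in every neighborhood of $z$, the points $z'\in\partial\cU$ with $k(z')\geq2^{-d-4}\alpha$ form a set of positive harmonic measure.
\end{proposition}

\begin{proof}
We use the coordinates $\sigma^{-1}x$ throughout. In this proof the constants $c$ and $C$ need not be structural.

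\emph{Step 1.} We show that $\Delta m\leq M$ in $\cU$ near $z$, in the sense of distributions, for some $M>0$. Let $x\in\cU$ be near $z$, and put $\rho=\rho(x)$. Proposition \ref{prop:fit}-(i), applied at a nearest boundary point, gives $\inf_{\cB_{\rho/2}(x)}m\leq C\rho$. Hence $m(x)\leq C\rho$, by \eqref{equ} and \eqref{harnack}. Using \eqref{harnack} again, $|\nabla u_j(x)|\leq C$ for every $j$ with $u_j(x)<2m(x)$. So $\Delta u_j$ is bounded on the open set $\cU\cap\{u_j<2m\}$, near $z$. Locally in $\cU$, $m$ is a minimum of such functions $u_j$, and the claim follows.

\emph{Step 2.} We replace $m$ by a minorant whose gradient is harmonic. Put $\widetilde\psi=\psi/2+\nu\psi^2$, so that $|\nabla\widetilde\psi(z)|=\alpha$. Choose $\nu$ large and then $\varepsilon$ as small as we please. In $\cB_{8\varepsilon}(z)$ we then have $\Delta\widetilde\psi\geq M$, the functions $\widetilde\psi$ and $\psi$ have the same sign, and $\widetilde\psi\leq m1_{\cU}$.

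Exhaust $\Omega=\cU\cap\cB_{8\varepsilon}(z)$ by smooth open sets $\Omega_n\Subset\Omega$. Let $h_n$ solve the classical obstacle problem (see \cite[Chapter 1]{Friedman})
$$h_n\geq0,\qquad\Delta h_n=M1_{\{h_n>0\}}\ \text{ in }\Omega_n,\qquad h_n=m\ \text{ on }\partial\Omega_n .$$
The maximum principle and Step 1 give $\widetilde\psi\leq h_n\leq m$. By interior estimates, a subsequence converges in $C^1_{loc}(\Omega)$ to a function $h\geq0$. It satisfies $0\leq\Delta h\leq M$ in $\Omega$, and $\Delta h=M$ on $\{h>0\}$. Extend $h$ by zero to $\cB_{8\varepsilon}(z)$. Then $\widetilde\psi^+\leq h\leq m1_{\cU}$, so $h$ is continuous and subharmonic in that ball.

Let $z'\in\partial\cU$ with $|z'-z|\leq2\varepsilon$, and let $t=|x-z'|\leq2\varepsilon$. The sub-mean value inequality gives $h(x)\leq2^d\avg_{\cB_{2t}(z')}m$. Consequently
\begin{equation}
\label{hgrowth}
h(x)\leq C|x-z'|,\qquad\limsup_{x\to z'}\frac{h(x)}{|x-z'|}\leq2^{d+1}k(z').
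\end{equation}
The first bound and the interior gradient estimate show that $\nabla h$ is bounded on the open set $\cG=\{h>0\}\cap\cB_\varepsilon(z)$. It is also harmonic there.

\emph{Step 3.} Suppose, for a contradiction, that $k<2^{-d-4}\alpha$ almost everywhere on $\partial\cU\cap\overline{\cB_\varepsilon(z)}$ for harmonic measure. Put $\lambda=\alpha/2$. Let $W$ be a Brownian motion started in $\cG$, and let $\tau$ be its exit time from $\cG$. Then
\begin{equation}
\label{flat}
\limsup_{x\to W_\tau}\frac{h(x)}{|x-W_\tau|}<\frac\lambda3\qquad\text{a.s.\ on }\{h(W_\tau)=0\}.
\end{equation}
Indeed, if $W_\tau\in\cU$, then $h$ is $C^1$ near $W_\tau$ and has a minimum there. Otherwise $\tau$ is also the exit time from $\cU$, and \eqref{hgrowth} applies.

The bounded martingale $\nabla h(W_t)$ has a limit $\xi$ as $t\uparrow\tau$. We claim that
\begin{equation}
\label{xi}
|\xi|\leq\lambda\qquad\text{a.s.\ on }\{h(W_\tau)=0\}.
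\end{equation}
For large $n$ let $\tau_n=\tau\wedge\inf\{t:h(W_t)\leq1/n\}$, and put $\xi_n=\nabla h(W_{\tau_n})$ on $\{\tau_n<\tau\}$. On $\{h(W_\tau)=0\}$ we have $\tau_n<\tau$ and $\tau_n\uparrow\tau$. On the complement, $\tau_n=\tau$ eventually. If \eqref{xi} fails, the events $E_n=\{\tau_n<\tau,\ |\xi_n|\geq\lambda\}$ therefore satisfy $\liminf\P(E_n)>0$.

Put $\delta_n=(\lambda n)^{-2}$. Let $F_n$ be the part of $E_n$ on which
$$\sup_{t\leq\delta_n}|W_{\tau_n+t}-W_{\tau_n}|\leq\frac3{\lambda n}\qquad\text{and}\qquad\xi_n\cdot(W_{\tau_n+\delta_n}-W_{\tau_n})\leq-\frac2n .$$
By scaling and the strong Markov property, $\P(F_n)\geq c\,\P(E_n)$. On $F_n\cap\{\tau>\tau_n+\delta_n\}$, It\^o's formula gives
$$0<h(W_{\tau_n+\delta_n})\leq-\frac1n+\frac{M\delta_n}2+I_n,\qquad I_n:=\int_{\tau_n}^{(\tau_n+\delta_n)\wedge\tau}\big(\nabla h(W_t)-\xi_n\big)\cdot dW_t .$$
By bounded convergence,
$$n^2\,\E[I_n^2]\leq\lambda^{-2}\,\E\Big[1_{\{\tau_n<\tau\}}\sup_{\tau_n\leq t<\tau}|\nabla h(W_t)-\xi_n|^2\Big]\longrightarrow0 .$$
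So $\P(F_n\cap\{\tau>\tau_n+\delta_n\})\to0$. It follows that, with positive probability, $F_n\cap\{\tau\leq\tau_n+\delta_n\}$ occurs for infinitely many $n$. In that case $h(W_\tau)=0$, and $h(W_{\tau_n})=1/n\geq\frac\lambda3|W_{\tau_n}-W_\tau|$ for those $n$. This contradicts \eqref{flat} and proves \eqref{xi}.

\emph{Step 4.} The point $z\in\partial\cG$ is regular for the Dirichlet problem in $\cG$. If it were not, then by Blumenthal's law $\tau'=\inf\{t>0:W_t\notin\cG\}$ would be a.s.\ positive for $W$ started at $z$. It\^o's formula would give $\E[h(W_{t\wedge\tau'})]\leq Mt/2$. But $\P(\tau'\leq t)\to0$, so for small $t$
$$\E[h(W_{t\wedge\tau'})]\geq\E\big[\widetilde\psi^+(W_t)1_{\{t<\tau'\}}\big]\geq c\sqrt t,$$
which is impossible.

By regularity, the probability that $W$ started at $x$ leaves $\cG$ through $\partial\cB_\varepsilon(z)$ tends to zero as $x\to z$ (see \cite[Section 4.2]{KS}). On the rest of $\partial\cG$ we have $h=0$. Since $\nabla h(x)=\E_x[\xi]$, \eqref{xi} yields $\limsup_{\cG\ni x\to z}|\nabla h(x)|\leq\alpha/2$. However, an initial piece of the segment from $z$ to $y$ lies in $\cG$, and along it $h\geq\widetilde\psi$, which grows from zero at rate $\alpha$. This is the desired contradiction.
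\end{proof}

\subsection{Locating a Defect of Smooth Fit}

We look for a point of $\cU$ at which the $u_j$ are all comparable. This is where the cost of reflection is essential: through Lemma \ref{lem:face}, it supplies the boundary condition for a fixed point argument. Let $\overline u\geq1$ be a structural upper bound for the $u_j$.

\begin{lemma}
\label{lem:miranda}
Let $R\geq2$, $\cQ=[\theta/2,R]^d$ and $\varepsilon\in(0,1)$. There is $y\in\cQ\cap\cU$ such that
\begin{equation}
\label{comparable}
\max_ju_j(y)\leq2K\overline u\,m(y),
\end{equation}
and such that $m(y)\leq\varepsilon$ or $|y|\geq R-1$.
\end{lemma}

\begin{proof}
On $\cQ$ define
$$w_j(x)=\min\{1,\,2x_j/\theta-1\},\qquad H(x)=\varepsilon+(\overline u-\varepsilon)\big(\max_jx_j-R+1\big)^+ .$$
Put $\lambda=\min_ju_j/w_j$ on $\cQ\setminus\cU$, and $\lambda=0$ on $\cQ\cap\cU$. Since $u_j\geq\frac1{2K}$ wherever $w_j<1$, each ratio is continuous with values in $[0,\infty]$. Outside $\cU$ some $w_j$ equals one, so $\lambda$ is finite. On $\partial\cU$ some $u_j$ vanishes, so $\lambda$ is continuous on $\cQ$.

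Consider the continuous field $F=u-(\lambda+H)w$. On $\{x_j=\theta/2\}$ we have $F_j=u_j>0$. On $\{x_j=R\}$ we have $F_j\leq u_j-\overline u\leq0$. By the Poincar\'e--Miranda theorem \cite{Kulpa}, a continuous field with these signs has a zero $y\in\cQ$.

At a point outside $\cU$, an index $j$ that attains the minimum defining $\lambda$ has $w_j>0$ and $F_j=-Hw_j<0$. Hence $y\in\cU$, and $u(y)=H(y)w(y)$. For each $j$, either $u_j(y)=H(y)$, or $\frac1{2K}\leq u_j(y)\leq H(y)\leq\overline u$. This gives \eqref{comparable}. Finally, $H(y)=\varepsilon$ unless $\max_jy_j>R-1$.
\end{proof}

\begin{proposition}
\label{prop:R}
There are structural constants $R$ and $c$ with the following property. Put $\cQ=[\theta/2,R]^d$ and $Q=[\theta/8,R+2]^d$. If $\omega=\min_{\cQ}\Theta>0$, then the Borel set
$$\cR=\{z\in Q\cap\partial\cU:\ k(z)\geq c\,\omega\}$$
has positive harmonic measure.
\end{proposition}

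\begin{proof}
Let $R$ be large and let $y$ be given by Lemma \ref{lem:miranda}. The constants in Steps 1 and 2 do not depend on $R$ or $\varepsilon$.

\emph{Step 1.} We know that $V(x)\geq c|x|-C$, that $\mu_j\leq K$, and that $0<\eta_j\leq\partial_jV\leq C$. Therefore
\begin{equation}
\label{coercive}
\Theta(x)\geq c|x|-C\ \text{ in }\cO,\qquad\tfrac12\Delta_aV=rV-\mu\cdot\nabla V\geq c|x|-C\ \text{ in }\cU .
\end{equation}
Choose a structural $s_1$ such that $\cB_{s_1}(y)\subset[\theta/4,R+1]^d$. If $|y|\geq R-1$, then $\Delta_aV\geq cR$ in the ball of radius $\rho(y)\wedge s_1$ around $y$. As $\nabla V$ is bounded, the divergence theorem gives $\rho(y)\wedge s_1\leq b/R$ for a structural $b$. We take $R>b/s_1$, so that
\begin{equation}
\label{far}
|y|\geq R-1\quad\Longrightarrow\quad\rho(y)\leq b/R .
\end{equation}

\emph{Step 2.} Let $s\leq\rho(y)\wedge(b/R)$ and $\underline m=\inf_{\cB_{s/2}(y)}m$. In $\cB_s(y)$ we have $s|\mu|\leq C$, and $|\cL u_j|\leq CR$ by \eqref{equ}. Applying \eqref{harnack} to an index that realizes $\underline m$ gives $m(y)\leq C(\underline m+Rs^2)$. By \eqref{comparable}, every $u_j(y)$ obeys the same bound. Applying \eqref{harnack} to each $u_j$, we get
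$$|u(y)|/s+|\nabla u(y)|\leq C(\underline m/s+Rs).$$
In $\cU$ we have the two identities
$$\curl\eta=-\curl u,\qquad rV-\tfrac12\tr(a\nabla\eta)-\mu\cdot\eta=\tfrac12\tr(a\nabla u)+\mu\cdot u .$$
Hence
\begin{equation}
\label{Thetabound}
\Theta(y)\leq C_2(\underline m/s+Rs).
\end{equation}
If $\rho(y)\leq b/R$, we may take $s=\rho(y)$. The ball $\cB_s(y)$ then touches $\partial\cU$ at an interior point $z$ of $Q$. By \eqref{hopf} and \eqref{Thetabound}, the hypothesis of Proposition \ref{prop:spread} holds with
\begin{equation}
\label{alpha}
\alpha=c_3\Theta(y)-C_3R\rho(y),
\end{equation}
provided that this number is positive.

\emph{Step 3.} By \eqref{coercive} we can fix a structural $R$ so large that $c_3\Theta(x)-C_3b\geq1$ whenever $|x|\geq R-1$. Then put
$$s_0=\frac1R\min\Big\{b,\ \frac\omega{2C_2},\ \frac{c_3\omega}{2C_3}\Big\},$$
and choose $\varepsilon<s_0\omega/(2C_2)$ in Lemma \ref{lem:miranda}.

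If $|y|\geq R-1$, then \eqref{far} and \eqref{alpha} give $\alpha\geq1$. Otherwise $m(y)\leq\varepsilon$. In this case $\rho(y)<s_0$, for if not, \eqref{Thetabound} with $s=s_0$ would give $\Theta(y)<\omega$. So \eqref{alpha} gives $\alpha\geq c_3\omega/2$. Since $\omega\leq C$, in both cases $\alpha\geq c\,\omega$. Proposition \ref{prop:spread} completes the proof.
\end{proof}

\subsection{Recurrence of the Jumps}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Existence and regularity are contained in Lemmas \ref{lem:exist} and \ref{lem:lip} and in Proposition \ref{prop:fit}. Let $\cQ$, $Q$ and $\cR$ be as in Proposition \ref{prop:R}. On $\cR$ we have $m=0$ and $k>0$, which proves (ii). To prove (i), fix any initial state and any optimal control.

\emph{Step 1.} Let $\tau$ be a stopping time. By Lemma \ref{lem:dpp}, conditionally on $\cF_\tau$ the continuation of the control is optimal for $X_{\tau-}$, and its initial jump is the constant $D_\tau-D_{\tau-}$. Proposition \ref{prop:fit}-(ii) then gives, for a structural $c_*>0$,
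\begin{equation}
\label{mustjump}
|D_\tau-D_{\tau-}|\geq c_*\omega\qquad\text{a.s.\ on }\{\tau<\infty,\ X_{\tau-}\in\cR\}.
\end{equation}

\emph{Step 2.} We show that the state reaches $\cR$ within a fixed time with a probability that is bounded below. It does so in four stages.

First, \eqref{A} and Lemma \ref{lem:apriori} give $\E\int_0^1|X_t|dt\leq C_4$. So $\tau_1=\inf\{t:|X_t|\leq3C_4\}$ is at most $1$ with probability at least $1/2$.

Second, with conditional probability at least $c$, the path $\sigma(B_{\tau_1+t}-B_{\tau_1})$ stays within $\theta/8$ of $-t(3C_4+K)\one$ for $t\leq1$. On this event $X_{\tau_1+1}\in[0,\theta/4]^d$, by \eqref{upper}.

Third, the control does not act in the relatively open set $[0,\theta)^d\cup\cU$. So $X$ evolves as the uncontrolled process until the latter leaves that set. The drift is bounded on $[0,\theta]^d$. By Girsanov's theorem, with conditional probability at least $c$, the increment of $\int\mu(X)ds+\sigma B$ stays within $\theta/32$ of $t\theta\one/2$ during the next unit of time. On this event $X$ remains in $[0,\theta)^d$, and $X_{\tau_1+2}$ lies in the compact set $Q_0=[\theta/4,7\theta/8]^d\subset\cU$.

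Fourth, for $y\in\cU$ let $\pi_T(y)$ be the probability that $X^0$, started at $y$, leaves $\cU$ through $\cR$ by time $T$. By Proposition \ref{prop:R} and Girsanov's theorem, $\pi_T(y)>0$ for large $T$. Moreover, $\pi_T(y)$ is nondecreasing in $T$, and it is continuous in $y$ by interior parabolic regularity. By compactness, $\min_{Q_0}\pi_T>0$ for some $T$.

Together with \eqref{mustjump}, this gives constants $T_0=T+3$ and $p>0$, independent of the initial state and of the optimal control, such that a jump of size at least $c_*\omega$ occurs in $(0,T_0]$ with probability at least $p$.

\emph{Step 3.} Let $J_n$ be the indicator of such a jump in $(nT_0,(n+1)T_0]$. By Step 2 and Lemma \ref{lem:dpp}, $\E[J_n\,|\,\cF_{nT_0}]\geq p$. The strong law for bounded martingale differences gives $\liminf n^{-1}(J_0+\dots+J_{n-1})\geq p$ a.s. This is (i), with $p_*=p/T_0$.
\end{proof}

\begin{remark}
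Each stock may be given its own state-dependent volatility. Replace $(\sigma dB_t)^j$ by $s_j(X^j_t)(\sigma dB_t)^j$, where $s_j\in C^3(\R_+)$ is positive and is constant for large arguments. The change of variables $y_j=\int_0^{x_j}dz/s_j(z)$ leads back to our model, with drift $\mu_j/s_j-\frac12a_{jj}s_j'$, rewards $s_j\eta_j$ and costs $s_j(0)\kappa_j$. Assumptions \ref{ass:drift} and \ref{ass:reward} persist with another $K$, and for $i\neq j$ the derivative $\partial_i\eta_j$ is multiplied by $s_is_j$. Recurrent jumps and the failure of smooth fit therefore also occur in this model, provided that $\partial_i\eta_j\geq0$ on $\{x_i=0\}$ for $i\neq j$ and that $\curl\eta$ has no zero in $\cO$. We do not treat a general state-dependent covariance matrix.
\end{remark}

\section{A Case Study with Mean-Reverting Dynamics, and Genericity}
\label{sec:case}

Take $\mu_j(x)=\overline\mu_j-\vartheta_jx_j$ with $\vartheta_j>0$, any invertible $\sigma$, and constant rewards $\eta^o_j\in(0,\kappa_j)$. Whatever the correlations, the problem splits into $d$ copies of the dividend problem of \cite[Section 4]{Ferrari}. Its value is a sum of $C^2$ functions of one variable, and it is optimal to reflect the state in a box $\prod_j[0,b_j^*]$. This policy never jumps after time zero, and $\Theta$ vanishes at the corner $(b_1^*,\dots,b_d^*)$. So the hypothesis $\omega>0$ cannot be dropped from Theorem \ref{thm:main}.

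Now let the reward of the first line depend slightly on the reserves of the second:
\begin{equation}
\label{perturb}
\eta_1(x)=\eta_1^o+\varepsilon e^{-x_1}(1-e^{-x_2}),\qquad\eta_j(x)=\eta_j^o\quad\text{for }j\geq2 .
\end{equation}

\begin{proposition}
\label{prop:OU}
There are $\varepsilon_0,c>0$ such that the following holds for the rewards \eqref{perturb} whenever $0<|\varepsilon|\leq\varepsilon_0$. The value function is not $C^2$ in $\cO$, and every optimal control a.s.\ makes jumps of size at least $c|\varepsilon|$ with positive long-run frequency.
\end{proposition}

\begin{proof}
For small $|\varepsilon|$, Assumptions \ref{ass:drift} and \ref{ass:reward} hold with a constant $K$ that does not depend on $\varepsilon$. Hence $\beta$, $\cQ$ and $c_*$ do not depend on $\varepsilon$ either. The only nonzero cross-derivative is $\partial_2\eta_1=\varepsilon e^{-x_1-x_2}$. So Assumption \ref{ass:face} holds for small $|\varepsilon|$, and $\omega\geq|\varepsilon|e^{-2R}$. Now apply Theorem \ref{thm:main}.
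\end{proof}

The last result shows that, with three or more stocks, continuous optimal controls are exceptional. Fix $r,\sigma,\kappa,K$ and any drift that satisfies Assumption \ref{ass:drift}. Let $\mathcal H$ be the set of rewards that satisfy Assumptions \ref{ass:reward} and \ref{ass:face}, with the inequalities of Assumption \ref{ass:reward}-(i) strict at every point. We equip $\mathcal H$ with the uniform $C^2$ norm.

\begin{proposition}
\label{prop:generic}
If $d\geq3$, the rewards with $\min_{\cQ}\Theta>0$ form an open and dense subset of $\mathcal H$. Conclusions (i) and (ii) of Theorem \ref{thm:main} hold for all of them.
\end{proposition}

\begin{proof}
Write $V^\eta$ for the value function with reward $\eta$. Use an optimal control for one reward in the problem with the other. Lemma \ref{lem:apriori} then gives
\begin{equation}
\label{stability}
\max_{\cQ}|V^\eta-V^{\eta'}|\leq C\|\eta-\eta'\|_\infty,\qquad\eta,\eta'\in\mathcal H .
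\end{equation}
This proves openness.

For density, note that perturbations with a fixed compact support in $\cO$ and a sufficiently small $C^2$ norm do not leave $\mathcal H$. Take $\chi\in C^\infty_c(\cO)$ with $\chi=1$ near $\cQ$, and add $\chi(x)Sx$ to $\eta$, where $S$ is a small antisymmetric matrix. Near $\cQ$ this shifts the $C^1$ map $\curl\eta$, which has $d(d-1)/2\geq d$ components, by an arbitrary small constant. By Sard's theorem, for almost every $S$ the new curl has no zero in $\cQ$ if $d\geq4$, and finitely many zeros if $d=3$.

In the latter case choose $\varphi\in C^\infty_c(\cO)$ with $\frac12\Delta_a\varphi=1$ at those zeros. By scaling, $\|\nabla\varphi\|_\infty$ can be made as small as we wish. Adding $t\nabla\varphi$ to the reward does not change the curl. By \eqref{stability}, at each zero it changes $rV-\frac12\tr(a\nabla\eta)-\mu\cdot\eta$ by $-t$, up to an error of at most $|t|/2$. For all small $t\neq0$ this quantity is therefore nonzero at every zero of the curl in $\cQ$, and so $\min_{\cQ}\Theta>0$.
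\end{proof}

For $d=2$ the curl typically vanishes along curves, and we make no claim of genericity.

\appendix

\section{}

\renewcommand{\theequation}{A-\arabic{equation}}

The first proof uses the time change of \cite{KM} and \cite{BudRoss}. Given a control, complete the graph of $(t,D_t,L_t)$ by the selected jump paths, and parametrize it by $s=t+|D|_1+|L|_1$. This gives $1$-Lipschitz processes $(\hat t,\hat D,\hat L)$ and a continuous process $\hat X\geq0$ with
\begin{equation}
\label{stretched}
\hat X_s=x+\int_0^s\mu(\hat X)\,d\hat t+\sigma B_{\hat t_s}+\hat L_s-\hat D_s,\qquad\int_0^\infty\hat X^j\,d\hat L^j=0 .
\end{equation}

\begin{lemma}
\label{lem:exist}
For every $x\in\R^d_+$ there is an optimal control.
\end{lemma}

\begin{proof}
Take admissible controls such that $\E[A^n_\infty]$ tends to the infimum. The processes $(\hat t^n,\hat D^n,\hat L^n,B^n)$ are tight. Passing to a subsequence and using Skorokhod's representation, we may assume that they converge locally uniformly a.s. By Gronwall's lemma so does $\hat X^n$, and the limit satisfies \eqref{stretched}.

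By \eqref{A} and \eqref{upper}, $\E|D^n_T+L^n_T|_1$ is bounded in $n$ for each $T$. Hence $\hat t_s\to\infty$ a.s.\ as $s\to\infty$. Next, $A^n_\infty$ is a sum of integrals of nonnegative continuous functions of $(\hat t^n,\hat X^n)$ against $d\hat t^n$, $d\hat D^n$ and $d\hat L^n$. Let $\hat A_\infty$ be the same functional of the limit. By Fatou's lemma, $\E[\hat A_\infty]$ is at most the infimum.

Let $(X,D^\sharp,L^\sharp)_t$ be $(\hat X,\hat D,\hat L)$ evaluated at $\max\{s:\hat t_s\leq t\}$. For all but countably many $t$ we have $(D^n_t,L^n_t)\to(D^\sharp_t,L^\sharp_t)$ a.s. So $B$ is a Brownian motion for the usual augmentation of the filtration generated by $(B,D^\sharp,L^\sharp)$.

On an interval where $\hat t$ is constant, $\hat X$ is the reflection of a nonincreasing path, so it is a descending path. On such an interval, any increment of $\hat L^j$ cancels an equal increment of $\hat D^j$. Subtract the jumps of $L^\sharp$ from both $L^\sharp$ and $D^\sharp$, and call the results $L$ and $D$. Then $(X,D,L)$ is a control. We have only removed nonnegative terms from $\hat A_\infty$ and replaced descending paths by maximizing ones. Hence $A_\infty\leq\hat A_\infty$, and the control is optimal.
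\end{proof}

The next lemma uses Lemma \ref{lem:lip}, whose proof does not rely on dynamic programming.

\begin{lemma}
\label{lem:dpp}
Relation \eqref{dpp} holds. Moreover, let a control be optimal and let $\tau$ be a stopping time. Then, a.s.\ on $\{\tau<\infty\}$, the conditional law given $\cF_\tau$ of $(B_{\tau+\cdot}-B_\tau,\ D_{\tau+\cdot}-D_{\tau-})$ defines an optimal control for $X_{\tau-}$. If the jump at $\tau$ is omitted, it defines an optimal control for $X_\tau$.
\end{lemma}

\begin{proof}
Let $\tau$ be bounded, and follow an admissible control up to and including time $\tau$. Then push the state down to the nearest lower point of the grid $\varepsilon\mathbb Z^d_+$, and continue with an independent optimal control for that point. There are only countably many grid points, so this defines a control on a product space. It is admissible by Lemma \ref{lem:apriori}. By Lemma \ref{lem:lip}, its expected gain is at least $\E[N_\tau]-C\varepsilon$. Hence $\E[N_\tau]\leq V(x)$. Omitting the jump at $\tau$ gives, in the same way, $\E[N_{\tau-}]\leq V(x)$.

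On the other hand, $(X,L)$ is a nonanticipative functional of the initial state and of $(B,D)$. Under a regular conditional law given $\cF_\tau$, the shifted processes therefore form an admissible control on the canonical space. So $\E[G_\infty\,|\,\cF_\tau]\leq N_\tau\leq N_{\tau-}$. For an optimal control, the left-hand side has expectation $V(x)$, so both inequalities are a.s.\ equalities. This proves all the claims for bounded $\tau$. For general $\tau$, apply them to $\tau\wedge n$.
\end{proof}

\begin{lemma}
\label{lem:cont}
The supremum of $\E[G_\infty]$ over admissible controls with Lipschitz paths and $D_0=0$ equals $V(x)$.
\end{lemma}

\begin{proof}
Parametrize an optimal control as in \eqref{stretched}, and slow its clock down to $\hat t^\varepsilon_s=\hat t_s+\varepsilon s$. The process defined by $D^\varepsilon_{\hat t^\varepsilon_s}=\hat D_s$ is Lipschitz and adapted, and $D^\varepsilon\leq D$. By Gronwall's lemma and the continuity of the reflection map, the corresponding state and regulator, read in the clock $s$, converge locally uniformly to $(\hat X,\hat L)$ as $\varepsilon\downarrow0$.

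The reward is dominated by $K\int e^{-r\hat t}d|\hat D|_1$. The cost equals $r\int_0^\infty e^{-rt}\kappa\cdot L^\varepsilon_t\,dt$. We have $L^\varepsilon_t\to L_t$ for a.e.\ $t$, and \eqref{state} and \eqref{upper} give
$$|L^\varepsilon_t|\leq|D_t|+C(1+t)\Big(1+|x|+t+\sup_{v\leq t}|B_v|\Big).$$
The expected gains thus converge to $V(x)$ by dominated convergence.
\end{proof}

\end{document}
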